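# On the Rate at Which Autoencoder Gradients Must Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai, Wenliang and Wipf proved that autoencoder penalties with bounded gradients cannot guarantee lossless representations with the fewest active latent dimensions. Their counterexample adapts both the data and the decoder to the penalty, and it does not say how large the gradients must be. We fix the decoder family to be all 1-Lipschitz maps and show that a bounded-gradient latent penalty with positive slope fails on *every* closed $C^2$ manifold. We then find the exact rate of divergence that is required. For Gaussian data on isometrically embedded $C^{1,\alpha}$ manifolds, the best optimal sparse representations beat all nearly sparse, nearly lossless competitors throughout the class *if and only if* both penalties dominate $t^{\alpha/(1+\alpha)}$ near zero. The exponent is independent of all dimensions, and for $C^1$ manifolds no continuous latent penalty in our class suffices. For the penalties $\log(1+(t/\eta)^q)$ the threshold is global: they can be tuned so that every global minimizer is an optimal sparse representation precisely when $q\le\alpha/(1+\alpha)$.

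## 1 Introduction

Let $X\in\mathbb R^d$ be drawn from a measure $\mu$ concentrated on an $r$-dimensional manifold. An autoencoder consists of an encoder $f:\mathbb R^d\to\mathbb R^\kappa$ and a decoder $D:\mathbb R^\kappa\to\mathbb R^d$, where throughout $d\ge\kappa>r\ge1$. Its reconstruction error and latent second moments are

$$R=\mathbb E|X-D(f(X))|^2,\qquad v_k=\mathbb E f_k(X)^2 .$$

One hopes to obtain $R=0$ with as few nonzero $v_k$ as possible by minimizing

$$\mathcal L_{g,h}(f,D)=g(R)+\sum_{k=1}^{\kappa}h(v_k),\qquad g(0)=h(0)=0. \tag{1}$$

This is the energy of [Dai et al., 2021], with normalizing constants absorbed into $g$ and $h$. Their Theorem 4 states that if $g$ and $h$ have bounded gradients, then for some data set and some decoder family, minimizing (1) does not guarantee such a solution. The proof uses a specially built decoder and data confined to a cube whose size depends on $h$. It leaves open whether the failure occurs for ordinary data and decoders, and which unbounded gradients would cure it.

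We address these questions in three parts. Section 2 characterizes the penalties that succeed against arbitrary decoder families. This contains the earlier theorem, and shows that a rate of divergence is meaningful only once the decoder family is fixed. Section 3 fixes it to be the 1-Lipschitz maps and gives our main results: failure of bounded gradients on every closed manifold (Theorem 3), and a necessary and sufficient rate (Theorem 6). Section 4 shows that the same exponent governs the global minimizers of a familiar family of penalties (Theorem 8). Proofs are in Section 6.

Related theory has mostly concerned variational autoencoders (VAEs). Active dimensions in the limit of vanishing decoder variance are studied in [Zheng et al., 2022, Lu et al., 2025], asymptotic minimizers of excessive dimension in [Koehler et al., 2022], and local minima in [Wipf, 2023]. The setting closest to ours is Least Volume [Chen and Fuge, 2024, Chen et al., 2024], which pairs a Lipschitz decoder with a penalty on latent standard deviations. That work relates the linear case to PCA, and gives an example in which an $\ell_1$ penalty prefers a circular arc to its straightening. To our knowledge, none of these works determines the growth a penalty needs in order to prune dimensions exactly on curved data.

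## 2 Optimal Sparse Representations and the Role of the Decoder Family

### 2.1 Exact Energies

A *representation* is a pair $(f,D)$ in which $D$ belongs to a prescribed family and $f$ is any Borel map with all $v_k$ finite. It is *lossless* if $R=0$, and its $k$-th coordinate is *active* if $v_k>0$.

**Definition 1** *A representation is **optimal sparse** if it is lossless and no lossless representation has fewer active coordinates [Dai et al., 2021]. The energy (1) is **exact** if every representation that is not optimal sparse has strictly larger energy than some representation that is.*

**Remark 1** When (1) attains its infimum, exactness says that all global minimizers are optimal sparse. As in [Dai et al., 2021], only the decoder is constrained.

### 2.2 Arbitrary Decoder Families Require Jumps

The original worst-case question has a complete and elementary answer.

**Proposition 2** *Let $g,h:[0,\infty)\to\mathbb R$ be any functions vanishing at zero. Consider all finite data sets and decoder families for which optimal sparse representations exist and have $r$ active coordinates. The energy is exact on all of them if and only if*

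$$(r+1)h(t)>r\,h(V)\quad\text{and}\quad g(t)>r\,h(V)\qquad\text{for all }t,V>0. \tag{2}$$

Taking $t=V$ gives $h(V)>0$, so (2) forces both penalties to jump at zero. Every continuous penalty therefore fails in the worst case, however fast its gradient diverges.

To distinguish among continuous penalties, **we take the decoder family from now on to be all 1-Lipschitz maps $\mathbb R^\kappa\to\mathbb R^d$.** This idealizes a spectrally normalized network of unlimited size. Any other Lipschitz constant can be absorbed into $h$.

**Remark 2** A finite set can always be decoded from a single coordinate by a 1-Lipschitz map. We therefore work with the population measure $\mu$, for which the minimal number of active coordinates reflects the manifold dimension.

## 3 How Fast Must the Gradients Diverge?

### 3.1 Bounded Gradients Fail on Every Closed Manifold

**Theorem 3** *Let $\mu$ have compact support in an $r$-dimensional embedded $C^1$ submanifold $M\subset\mathbb R^d$, and have a density with respect to volume on $M$. Suppose that all points $x$ of some set of positive $\mu$-measure satisfy*

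$$(x+T_xM)\cap\operatorname{supp}\mu=\{x\}. \tag{3}$$

*This holds whenever $\operatorname{supp}\mu=M$ is a compact $C^2$ manifold without boundary. Let $g$ be arbitrary, and let $h$ be differentiable on $(0,\infty)$ with $h'>0$ and $\liminf_{t\downarrow0}h(t)/t<\infty$. Then:*

*(a) Optimal sparse representations exist and have $r$ active coordinates.*

*(b) Each of them has strictly larger energy than some lossless representations with $r+1$ active coordinates, whose encoders are arbitrarily close to its own in $L^2(\mu)$.*

Here neither the data nor the decoder family depends on the penalties. The conclusion holds even if $g$ imposes perfect reconstruction as a hard constraint.

### 3.2 A Necessary and Sufficient Rate

To obtain matching bounds we use the isometric data model of [Tenenbaum et al., 2000], with a Gaussian latent variable as in a VAE. We also make the following assumptions on the penalties:

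- $g:[0,\infty)\to[0,\infty]$ is nondecreasing.
- $h:[0,\infty)\to[0,\infty)$ is nondecreasing, continuous, not identically zero, and differentiable on $(0,\infty)$.

Concavity is not assumed.

**Definition 4** *A **sheet** is a $C^1$ map $\varphi:\mathbb R^r\to\mathbb R^d$ whose Jacobian satisfies $J^\top J=I$, and for which $|\varphi(s)-\varphi(s')|\ge c_0|s-s'|$ with some $c_0>0$. For $0<\alpha\le1$, it is an **$\alpha$-sheet** if $\|J(s)-J(s')\|\le K|s-s'|^\alpha$ for some $K$ and all $s,s'$. The associated data at scale $\sigma$ are $X=\varphi(S)$ with $S\sim\mathcal N(0,\sigma^2I_r)$.*

*The scale $\sigma$ is **admissible** for $h$ if $b:=\sigma^2h'(\sigma^2)>0$ and*

$$h(v)\ge h(\sigma^2)+b\log(v/\sigma^2)\qquad\text{whenever }v>0\text{ and }h(v)\le r\,h(\sigma^2). \tag{4}$$

Admissibility ensures that simply unrolling the sheet is the best use of $r$ coordinates. It excludes no penalty.

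**Lemma 5** *(a) Every $h$ as above has an admissible scale. If $h'>0$ and $y\mapsto h(e^y)$ is convex, as for $t^q$ and $\log(1+(t/\eta)^q)$, then every scale is admissible.*

*(b) On any sheet, optimal sparse representations have $r$ active coordinates. At an admissible scale their least energy is $r\,h(\sigma^2)$, attained by $f=(\varphi^{-1},0)$ and $D(z)=\varphi(z_1,\dots,z_r)$.*

Order the coordinates so that $v_1\ge\dots\ge v_\kappa$, and define the *defect*

$$t=R+v_{r+1}+\dots+v_\kappa .$$

On a sheet it vanishes exactly for the optimal sparse representations. We call the energy *locally exact* if there is $\tau>0$ such that every representation with $0<t\le\tau$ has energy greater than $r\,h(\sigma^2)$. Exactness implies local exactness.

In the other direction, we say that the energy *fails strictly* if representations of arbitrarily small defect have energy less than $r\,h(\sigma^2)$. In that case no optimal sparse representation is a global minimizer.

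**Theorem 6** *Fix any $d\ge\kappa>r\ge1$, penalties $g,h$ as above, an admissible scale $\sigma$, and $0<\alpha\le1$. Put $p=\alpha/(1+\alpha)$.*

*(a) The energy is locally exact on every $\alpha$-sheet if and only if*

$$\lim_{t\downarrow0}\frac{g(t)}{t^{p}}=\infty\qquad\text{and}\qquad\lim_{t\downarrow0}\frac{h(t)}{t^{p}}=\infty. \tag{5}$$

*If (5) does not hold, it fails strictly on some $\alpha$-sheet.*

*(b) There is a single $\alpha$-sheet $\varphi_\alpha$, independent of $g$, $h$ and $\sigma$, on which the energy fails strictly whenever $\liminf_{t\downarrow0}\min\{g(t),h(t)\}/t^p=0$.*

*(c) For every $h$ there is a $C^1$ sheet on which the energy fails strictly for all $g$.*

**Remark 3** By the mean value theorem, (5) gives $t^{1/(1+\alpha)}\sup_{0<u<t}h'(u)\to\infty$. Thus $h(t)=t^{2/3}$ has an infinite gradient at zero and still fails on data of bounded curvature.

**Remark 4** An unbounded $h'$ need not produce unbounded gradients with respect to the codes. For example, $h(t)=\sqrt t$ is Lipschitz as a function of the code norm $y=\sqrt{v_k}$. For $\alpha<1$, condition (5) rules this out, because $h(y^2)/y$ must grow faster than $y^{-(1-\alpha)/(1+\alpha)}$.

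### 3.3 High-Level Intuition Behind Theorem 6

On a curve whose direction varies by about $\ell^\alpha$ over every arc of length $\ell$, the chords of longer arcs are shortened by a fraction of at least $\delta\approx\ell^{2\alpha}$. A 1-Lipschitz decoder only needs codes to be as far apart as the corresponding data points. So shrinking the unrolled code by the factor $1-\delta$ causes trouble only for pairs closer than $\ell$.

There are two ways to deal with these pairs. We can separate them along a spare coordinate that oscillates with amplitude about $\sqrt\delta\,\ell$, an idea borrowed from the corrugations of [Nash, 1954, Kuiper, 1955]. Or we can decode onto a smoothed curve. Either choice has defect $t\approx\ell^{2+2\alpha}$ and saves energy of order $\delta\approx t^{\alpha/(1+\alpha)}$.

The harder direction is to show that no encoder saves more, however it cuts or folds the sheet. This is the content of the following inequality.

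**Lemma 7** *For every $\alpha$-sheet and $\sigma>0$ there is $C>0$ such that all representations and all $0<\gamma\le1$ satisfy*

$$\sum_{k=1}^{\kappa}\log\Big(1+\frac{v_k}{\gamma}\Big)\ \ge\ r\log\frac{\sigma^2}{\gamma}-C\Big(\gamma^\alpha+\frac R\gamma\Big). \tag{6}$$

*On an arbitrary sheet, lossless representations satisfy (6) with the last term replaced by $o(1)$ as $\gamma\downarrow0$.*

We prove it by bounding, from above and below, the information that a noisy reconstruction carries about $S$. Small-noise expansions near smooth manifolds are known (see, e.g., [Chen et al., 2026]). Here we need a bound under Hölder regularity that is uniform over all reconstructions. The spare coordinates and the reconstruction error together contribute $O(t/\gamma)$ to (6), and balancing this against $\gamma^\alpha$ again gives $t^{\alpha/(1+\alpha)}$.

## 4 Global Exactness via $\eta$-Dependent Penalties

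Condition (5) concerns only the behavior of the penalties near zero, so it cannot by itself exclude competitors with large defect. These can be excluded by tuning a scale parameter. Consider

$$h(t)=\log\big(1+(t/\eta)^q\big),\qquad g=\Lambda h,\qquad 0<q\le1,\quad \eta,\Lambda>0. \tag{7}$$

**Theorem 8** *Fix $\sigma>0$ and $0<\alpha\le1$, and use the penalties (7).*

*(a) If $q\le\alpha/(1+\alpha)$, then for every $\alpha$-sheet there are $\Lambda_0,\eta_0>0$ such that, for all $\Lambda\ge\Lambda_0$ and $\eta\le\eta_0$, global minimizers exist and all of them are optimal sparse.*

*(b) If $q>\alpha/(1+\alpha)$, then on $\varphi_\alpha$ no optimal sparse representation is a global minimizer, for any $\Lambda$ and $\eta$.*

For $q=1/2$ and centered codes, $\sum_kh(v_k)$ is, up to an additive constant, the logarithm of the Least Volume penalty $\prod_k(\sqrt{v_k}+\sqrt\eta)$. With the reconstruction term in (7), this penalty recovers the dimension of each 1-sheet exactly at a *positive* value of $\eta$. It fails on $\varphi_\alpha$ for every $\alpha<1$.

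The choice $q=1$ has the form of the column penalty derived for affine VAEs in [Dai et al., 2021]. Used in (1), it fails on $\varphi_1$ for every $\eta>0$. This failure comes from curvature. On a flat sheet, inequality (9) below with $\gamma=\eta$ shows that unrolling minimizes this penalty among lossless representations.

## 5 Conclusion

We have sharpened the infinite-gradient requirement of [Dai et al., 2021] in two ways.

- The obstruction needs no adversarial construction. With 1-Lipschitz decoders it is present on every closed $C^2$ manifold.
- On sheets it has an exact rate. Penalties must dominate $t^{\alpha/(1+\alpha)}$, this suffices locally, and the family (7) attains the same exponent globally.

Our sufficiency results are proved for Gaussian data on sheets and for the deterministic energy (1). For general manifolds and densities we have only the necessary condition of Theorem 3, and the sharp rate there remains open.

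## 6 Proof of Technical Results

We use two published results.

**Extension theorem** [Kirszbraun, 1934]. A 1-Lipschitz map from a subset of $\mathbb R^\kappa$ to $\mathbb R^d$ extends to a 1-Lipschitz map on $\mathbb R^\kappa$. Hence any encoding that does not decrease distances between data points has a lossless decoder.

**Entropic Kneser–Poulsen theorem** [Aishwarya and Li, 2024, Theorem 1.7]. Let $T:\mathbb R^d\to\mathbb R^d$ be 1-Lipschitz, $W$ a random vector, $N$ an independent standard Gaussian, and $\gamma>0$. Then $H(T(W)+\sqrt\gamma N)\le H(W+\sqrt\gamma N)$, where $H$ is differential entropy.

### 6.1 Proof of Proposition 2

Assume (2), so that $g,h>0$ on $(0,\infty)$. An optimal sparse representation has energy at most $r\,h(V)$, where $V$ is the one among its nonzero moments that maximizes $h$. A representation with $R>0$ has energy at least $g(R)>r\,h(V)$. One with more than $r$ active coordinates has energy at least $(r+1)h(t)>r\,h(V)$ for some $t>0$. So the energy is exact.

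Conversely, fix $t,V>0$ and take a single data point $x$ with $|x|^2=t$. Let $\mathbf 1_j\in\mathbb R^\kappa$ consist of $j$ ones followed by zeros. Take as decoders two injective linear maps with

$$W_1(\sqrt V\,\mathbf 1_r)=W_2(\sqrt t\,\mathbf 1_{r+1})=x.$$

The only optimal sparse code has energy $r\,h(V)$. The other lossless code has energy $(r+1)h(t)$, and the zero code has energy $g(t)$. Exactness gives (2). ∎

### 6.2 Proof of Theorem 3

**Part (a).** Partition $\operatorname{supp}\mu$ into finitely many Borel pieces, on each of which twice the projection onto some tangent plane does not decrease distances. Translate the images in $\mathbb R^r$ until their mutual distances exceed the diameter of $\operatorname{supp}\mu$. The extension theorem then gives a lossless representation with $r$ coordinates. Fewer cannot suffice, because a Lipschitz image of $\mathbb R^{r-1}$ has zero $r$-dimensional Hausdorff measure.

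**Codes with slack.** Fix an optimal sparse representation. Let $Z\in\mathbb R^r$ be its active code, restrict $D$ to those coordinates, and let $\nu$ be the law of $Z$, with support $E$. Since $D(Z)=X$ almost surely, $D(E)\subset\operatorname{supp}\mu$. The map $D$ sends Lebesgue-null sets to $\mu$-null sets, so $\nu$ is absolutely continuous. By the theorems of Rademacher and Lebesgue, $\nu$-almost every $z$ is therefore both a point of differentiability of $D$ and a density point of $E$.

Such a point can be approached within $E$ from every direction. Hence the range of the derivative $dD(z)$ lies in $T_{D(z)}M$. Suppose $|D(z')-D(z)|=|z'-z|$ for some $z'\in E\setminus\{z\}$. Equality in the triangle inequality makes $D$ affine on the segment $[z,z']$, so

$$0\ne D(z')-D(z)=dD(z)(z'-z)\in T_{D(z)}M .$$

Thus $D(z)$ violates (3). By the hypothesis and inner regularity, there is consequently a compact $A\subset E$ with $\nu(A)>0$ such that

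$$|D(z)-D(z')|<|z-z'|\qquad\text{for all }z\in A,\ z'\in E\setminus\{z\}. \tag{8}$$

After shrinking $A$ and reflecting the first coordinate if necessary, we may assume $z_1>0$ on $A$.

**Part (b).** Put $m=h'(v_1)\,\mathbb E[Z_1\mathbf 1_A(Z)]>0$, and choose $\varepsilon>0$ with $\varepsilon\sum_{k\le r}v_kh'(v_k)\le m/2$. Let $u$ be the first basis vector. For $\rho,\delta>0$ define

$$F(z)=\Big((1+\varepsilon\delta)z-\delta\mathbf 1_A(z)u,\ \ \sqrt{2\delta\rho}\,\mathbf 1_A(z)\Big)\in\mathbb R^{r+1}.$$

We claim that for fixed $\rho$ and all small $\delta$, $|F(z)-F(z')|\ge|D(z)-D(z')|$ on $E$. This is clear if both points or neither lie in $A$. Otherwise let $z\in A$, $z'\in E\setminus A$ and $\Delta=z-z'$, and note that $|F(z)-F(z')|\ge(1+\varepsilon\delta)|\Delta|-\delta$.

- If $|\Delta|\ge1/\varepsilon$, this lower bound is at least $|\Delta|$.
- The pairs in $A\times E$ with $\rho\le|\Delta|\le1/\varepsilon$ form a compact set. On it the gap in (8) has a positive lower bound, and we take $\delta$ below that bound.
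- If $|\Delta|\le\rho$, then $|F(z)-F(z')|^2\ge|\Delta|^2-2\delta\,\Delta\cdot u+2\delta\rho\ge|\Delta|^2$.

So $F(Z)$ has a lossless decoder. For small $\delta$ it has $r+1$ active coordinates, and it tends to $(Z,0)$ in $L^2$. Its $k$-th moment, for $k\le r$, is

$$v_k+2\delta\big(\varepsilon v_k-\mathbf 1_{\{k=1\}}\mathbb E[Z_1\mathbf 1_A(Z)]\big)+O(\delta^2).$$

The energy therefore changes by at most $-m\delta+o(\delta)+h(2\delta\rho\,\nu(A))$. By assumption $h(t_j)\le Lt_j$ for some $L>0$ and some $t_j\downarrow0$. Fix $\rho<m/(2L)$ and take $\delta=t_j/(2\rho\,\nu(A))$. The change is negative for large $j$.

**Closed manifolds satisfy (3).** Let $x_0$ maximize $|x|$ on $M$, so that $x_0\perp T_{x_0}M$. We show that (3) holds on a neighborhood of $x_0$ in $M$, which has positive measure.

If not, there are $x_j\to x_0$ and $y_j$ in $M$ with $0\ne y_j-x_j\in T_{x_j}M$. Any limit point $y$ of $(y_j)$ satisfies $|y|^2=|x_0|^2+|y-x_0|^2$, so $y_j\to x_0$. Near $x_0$, write $M$ as a graph over $x_0+T_{x_0}M$, and let $w(\xi)$ be the component of the graph function along $x_0/|x_0|$. Maximality gives $w(\xi)\le-|\xi|^2/(2|x_0|)$. The Hessian of $w$ at zero is thus negative definite, and $w$ is strictly concave nearby. But $y_j-x_j\in T_{x_j}M$ makes $w$ agree with one of its tangent affine functions at a second point, a contradiction. ∎

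### 6.3 Proof of Lemma 7

Let $\widehat X=D(f(X))$ and $Y=\widehat X+\sqrt\gamma N$, where $N\sim\mathcal N(0,I_d)$ is independent of $S$. Constants denoted $C$ depend only on $d,r,c_0,K,\sigma$.

**Upper bound on the information.** Pad $f(X)$ with zeros to a vector in $\mathbb R^d$, and let $D$ ignore the added coordinates. Apply the entropic Kneser–Poulsen theorem, then subadditivity of entropy, then the Gaussian maximum entropy bound in each coordinate. For every $\gamma>0$ this gives

$$I(S;Y)=H(Y)-H(\sqrt\gamma N)\le\frac12\sum_{k=1}^\kappa\log(1+v_k/\gamma). \tag{9}$$

**Reduction to a local integral.** Let $\pi$ be the density of $S$, and define

$$P(Y)=\int e^{-|Y-\varphi(s')|^2/2\gamma}\,\pi(s')\,ds' .$$

Compare the posterior of $S$ with the density $\pi(s)e^{-|Y-\varphi(s)|^2/2\gamma}/P(Y)$. Nonnegativity of relative entropy gives the variational bound of [Barber and Agakov, 2003]:

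$$I(S;Y)\ge\mathbb E\Big[-\frac{|Y-\varphi(S)|^2}{2\gamma}-\log P(Y)\Big].$$

Condition on $S=s$ and put

$$a=\frac{\widehat X-X}{\sqrt\gamma},\qquad y=a+N,\qquad \beta=-\frac{\sqrt\gamma\,s}{\sigma^2},\qquad \psi(\xi)=\frac{\varphi(s+\sqrt\gamma\xi)-\varphi(s)}{\sqrt\gamma}.$$

Here $a$ and $\beta$ are functions of $s$, with $\mathbb E|a|^2=R/\gamma$ and $\mathbb E|\beta|^2=r\gamma/\sigma^2$. Since $\pi(s+\sqrt\gamma\xi)\le\pi(s)e^{\beta\cdot\xi}$, we have $P(Y)\le\gamma^{r/2}\pi(s)e^{-|y|^2/2}\,\Xi$, where

$$\Xi=\int_{\mathbb R^r}e^{U(\xi)}d\xi,\qquad U(\xi)=y\cdot\psi(\xi)-\tfrac12|\psi(\xi)|^2+\beta\cdot\xi .$$

Using $H(S)=\frac r2\log(2\pi e\sigma^2)$, we obtain

$$I(S;Y)\ge\frac r2\log\frac{\sigma^2}{\gamma}+\frac r2\log(2\pi e)-\mathbb E\log\Xi. \tag{10}$$

**Crude bounds.** Let $B=1+|y|+|\beta|$, and write $\langle\cdot\rangle$ for averaging against the density $e^U/\Xi$. From $c_0|\xi|\le|\psi(\xi)|\le|\xi|$ we get

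$$-B|\xi|-\tfrac12|\xi|^2\le U(\xi)\le B|\xi|-\tfrac12c_0^2|\xi|^2 .$$

It follows that

$$\Xi\ge B^{-r}/C,\qquad \log\Xi\le CB^2,\qquad \langle|\xi|^4\rangle\le CB^4 . \tag{11}$$

The first bound comes from integrating over $|\xi|\le1/B$, and the second from the upper bound on $U$. For the third, split the integral at $|\xi|=4B/c_0^2$. Outside that ball $U\le-c_0^2|\xi|^2/4$ and $\Xi^{-1}\le C|\xi|^r$, so the outer part contributes at most $C$.

In particular, if $|a|>1$, then

$$\mathbb E_N\log\Xi\le C(|a|^2+|\beta|^2). \tag{12}$$

**Comparison with the tangent plane.** Now let $|a|\le1$. Put $J_0=J(s)$, $\zeta(\xi)=\psi(\xi)-J_0\xi$, and

$$\Omega(\xi)=\int_0^1\big|\big(J(s+u\sqrt\gamma\xi)-J_0\big)\xi\big|^2du .$$

The vectors $J(s+u\sqrt\gamma\xi)\xi$ have norm $|\xi|$, and their average over $u$ is $\psi(\xi)$. Hence

$$\Omega=|\zeta|^2+\big(|\xi|^2-|\psi|^2\big), \tag{13}$$

and both summands are nonnegative. Define $U_0$ and $\Xi_0$ by replacing $\psi(\xi)$ with $J_0\xi$. A Gaussian integral gives

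$$\mathbb E_N\log\Xi_0=\tfrac r2\log(2\pi e)+\tfrac12|J_0^\top a+\beta|^2 .$$

Jensen's inequality applied to $\Xi_0/\Xi=\langle e^{U_0-U}\rangle$ gives

$$\log\Xi-\log\Xi_0\le\langle U-U_0\rangle=a\cdot\langle\zeta\rangle+N\cdot\langle\zeta\rangle+\tfrac12\big\langle|\xi|^2-|\psi|^2\big\rangle .$$

The first term on the right is at most $\frac12|a|^2+\frac12\langle|\zeta|^2\rangle$.

For the second, the Jacobian of $\langle\zeta\rangle$ with respect to $y$ is $\operatorname{Cov}(\zeta,\psi)$ under $\langle\cdot\rangle$. Both the function and its Jacobian grow polynomially by (11), so Gaussian integration by parts gives

$$\mathbb E_N\big[N\cdot\langle\zeta\rangle\big]=\mathbb E_N\operatorname{tr}\operatorname{Cov}(\zeta,\psi).$$

Write $\operatorname{Var}$ for the trace of the covariance, which is half the mean squared distance between two independent samples. Since $\psi$ is 1-Lipschitz, $\operatorname{Var}\psi\le\operatorname{Var}\xi$. Since $\psi-\zeta=J_0\xi$ and $J_0$ is an isometry,

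$$2\operatorname{tr}\operatorname{Cov}(\zeta,\psi)=\operatorname{Var}\zeta+\operatorname{Var}\psi-\operatorname{Var}\xi\le\langle|\zeta|^2\rangle .$$

Combining these estimates with (13),

$$\mathbb E_N\log\Xi\le\tfrac r2\log(2\pi e)+\tfrac32|a|^2+|\beta|^2+\mathbb E_N\langle\Omega\rangle. \tag{14}$$

**Conclusion.** On an $\alpha$-sheet, $\Omega\le K^2\gamma^\alpha|\xi|^{2+2\alpha}$. By (11), the last term of (14) is then at most $C\gamma^\alpha(1+|s|)^4$. Average (12) and (14) over $S$, insert the result in (10), and compare with (9). This proves (6).

On a general sheet with $R=0$ we have $a=0$, and it suffices to show $\mathbb E\langle\Omega\rangle\to0$. Continuity of $J$ gives $\Omega\to0$ pointwise, and $\Omega\le4|\xi|^2$. Put $B_1=1+|N|+|s|/\sigma^2\ge B$. For fixed $(s,N)$, the density $e^U/\Xi$ is at most $CB_1^re^{B_1|\xi|-c_0^2|\xi|^2/2}$, so $\langle\Omega\rangle\to0$ by dominated convergence. Since $\langle\Omega\rangle\le CB_1^2$ by (11), dominated convergence also applies to the expectation over $(S,N)$. ∎

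### 6.4 Proof of Lemma 5

(a) Choose $V$ with $h(V)>0$. Choose $v_*\in(0,V)$, and then $b>0$, so small that

$$h(v_*)+b\log(V/v_*)<h(V)/(r+1).$$

The function $h(v)-b\log v$ tends to infinity at zero, so it has a minimizer $\sigma^2$ on $(0,V]$. Comparison with $v_*$ gives $h(\sigma^2)<h(V)/(r+1)$. Hence $\sigma^2<V$, and the first-order condition reads $b=\sigma^2h'(\sigma^2)$. Any $v$ with $h(v)\le r\,h(\sigma^2)$ lies below $V$, so minimality gives (4). If $h(e^y)$ is convex, (4) is its tangent line inequality.

(b) For a lossless representation with $j$ active coordinates, Lemma 7 says that, as $\gamma\downarrow0$,

$$(j-r)\log(1/\gamma)+\sum_{k\le j}\log v_k\ge r\log\sigma^2-o(1).$$

So $j\ge r$, and the stated representation has $j=r$ and energy $r\,h(\sigma^2)$. Whenever $j=r$, we also get $\sum_{k\le r}\log(v_k/\sigma^2)\ge0$. If such a representation had energy below $r\,h(\sigma^2)$, then (4) would apply to each of its nonzero moments, and summing would give a contradiction. ∎

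### 6.5 Proof of Theorem 6

**Sufficiency.** Since $\log(1+x)\le x$, Lemma 7 implies, with $C\ge1$,

$$\sum_{k\le r}\log\frac{v_k+\gamma}{\sigma^2}\ge-C\Big(\gamma^\alpha+\frac t\gamma\Big). \tag{15}$$

Put $v_0=\sigma^2e^{-h(\sigma^2)/b}$, so that the right side of (4) equals $b\log(v/v_0)$. Suppose a representation has defect $0<t\le1$ and energy at most $r\,h(\sigma^2)$. By (4) and $h\ge0$,

$$h(v_k)\ge b\log_+\frac{v_k}{v_0}\ge b\log\frac{v_k+\gamma}{v_0}-\frac{b\gamma}{v_0}.$$

Here $\log_+=\max\{\log,0\}$, and we used that $\log_+$ is 1-Lipschitz. Sum over $k\le r$ and apply (15) with $\gamma=t^{1/(1+\alpha)}\le t^p$. This gives

$$\sum_{k\le r}h(v_k)\ge r\,h(\sigma^2)-C't^p,$$

with $C'$ independent of the representation. One of $R,v_{r+1},\dots,v_\kappa$ is at least $t/\kappa$, so $\min\{g(t/\kappa),h(t/\kappa)\}\le C't^p$. Under (5) this is impossible for small $t$, which proves local exactness.

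**Rough cylinders.** For continuous $\theta:\mathbb R\to[-\frac12,\frac12]$, define

$$c(u)=\int_0^u\big(\cos\theta(w),\sin\theta(w)\big)\,dw,\qquad \varphi(s)=\big(c(s_1),s_2,\dots,s_r,0,\dots,0\big).$$

This is a sheet with $c_0=\cos\frac12$. It is an $\alpha$-sheet with constant $K$ if $\theta$ is $\alpha$-Hölder with constant $K$.

Call $\theta$ *$(\ell,\delta)$-rough* if its variance over every interval of length $\ell$ is at least $8\delta$. This forces $\delta\le1/32$. Any longer interval is at least half covered by disjoint intervals of length $\ell$, so the variance over it is at least $4\delta$. Averaging over $w,w'\in[u,u']$ and using $\cos x\le1-x^2/4$ for $|x|\le1$, we find

$$\frac{|c(u)-c(u')|^2}{|u-u'|^2}=\operatorname{avg}\cos\big(\theta(w)-\theta(w')\big)\le1-2\delta\le(1-\delta)^2\qquad\text{if }u'-u\ge\ell. \tag{16}$$

**A lossless competitor.** Let $\omega(u)\in[-\ell,\ell)$ be congruent to $u$ modulo $2\ell$. Encode $\varphi(s)$ as

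$$\big((1-\delta)s_1,\ s_2,\dots,s_r,\ \sqrt{2\delta}\,\omega(s_1),\ 0,\dots,0\big).$$

This encoding does not decrease distances. For $|s_1-s_1'|\ge\ell$, that follows from (16). Otherwise $|\omega(s_1)-\omega(s_1')|\ge|s_1-s_1'|$, and $(1-\delta)^2+2\delta\ge1$. So a lossless decoder exists, and $v_{r+1}\le2\delta\ell^2$.

**A competitor with $r$ active coordinates.** Let $\bar c(u)$ be the average of $c$ over $[u-\ell/2,u+\ell/2]$. By (16), $|\bar c'|\le1-\delta$. Therefore

$$D(z)=\big(\bar c(z_1/(1-\delta)),z_2,\dots,z_r,0,\dots,0\big)$$

is 1-Lipschitz. Pair it with the code $((1-\delta)s_1,s_2,\dots,s_r,0,\dots,0)$. Then $R\le\sup|\bar c-c|^2\le\ell^2$. In the Hölder case the linear Taylor term of $c$ averages to zero, so $R\le K^2\ell^{2+2\alpha}$.

Let $T$ be any common bound for $v_{r+1}$ in the first competitor and $R$ in the second. Both then have defect at most $T$. Since $h((1-\delta)^2\sigma^2)=h(\sigma^2)-2b\delta+o(\delta)$, for small $\delta$ the better of the two has energy at most

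$$r\,h(\sigma^2)-b\delta+\min\{g(T),h(T)\}. \tag{17}$$

**Choice of $\theta$.** For $\alpha=1$, let $\theta_1(u)=\operatorname{dist}(u,\mathbb Z)$. Any interval of length $\ell\le1/2$ contains a subinterval of length $\ell/2$ on which $\theta_1$ is affine with slope $\pm1$. The variance over the interval is therefore at least $\ell^2/96$.

For the remaining cases we use a Weierstrass series

$$\theta(u)=\sum_{j\ge1}a_j\cos\frac{2\pi u}{\ell_j},\qquad a_1\le\frac1{100},\quad 0<a_{j+1}\le\frac{a_j}{100},\quad \frac{a_{j+1}}{\ell_{j+1}}\ge100\,\frac{a_j}{\ell_j}. \tag{18}$$

On an interval of length $\ell_j$, the $j$-th term has standard deviation $a_j/\sqrt2$. The later terms sum to at most $a_j/99$ in absolute value, and the sum of the earlier terms oscillates by at most $2\pi a_j/99$. The standard deviation of $\theta$ is thus at least $a_j/2$, so $\theta$ is $(\ell_j,a_j^2/32)$-rough.

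For $0<\alpha<1$, define $\theta_\alpha$ by taking $\ell_j=Q^{-j}$ and $a_j=\ell_j^\alpha$, where $Q^{\min\{\alpha,1-\alpha\}}\ge100$. Splitting the series where $\ell_j$ crosses $|u-u'|$ gives two geometric sums, which show that $\theta_\alpha$ is $\alpha$-Hölder. For $\ell_j\le\ell<Q\ell_j$, its variance over any interval of length $\ell$ is at least $a_j^2/8\ge(\ell/Q)^{2\alpha}/8$.

Thus for each $\alpha\in(0,1]$, the function $\theta_\alpha$ is $\alpha$-Hölder with some constant $K_1$, and is $(\ell,c_1\ell^{2\alpha})$-rough for some $c_1>0$ and all small $\ell$. Let $\varphi_\alpha$ be its sheet.

**Necessity in (a), and part (b).** For $\lambda\ge1$, the function $\theta_\alpha(\lambda\,\cdot)$ has Hölder constant $K_1\lambda^\alpha$. For small $\ell$ it is $(\ell,\delta)$-rough with $\delta=c_1(\lambda\ell)^{2\alpha}$. With $C_1=\max\{2c_1,K_1^2\}$, we may take

$$T=C_1\lambda^{2\alpha}\ell^{2+2\alpha},\qquad\text{so that}\qquad\delta=c_1C_1^{-p}\lambda^{2p}\,T^p .$$

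As $\ell$ varies, $T$ takes all small positive values. By (17), the energy fails strictly on this sheet whenever

$$\liminf_{T\downarrow0}\frac{\min\{g(T),h(T)\}}{T^p}<b\,c_1C_1^{-p}\lambda^{2p}.$$

If (5) does not hold, the left side is finite and a large $\lambda$ works. If the left side is zero, $\lambda=1$ works.

**Part (c).** In (18) take $a_j=100^{-j}$. Since $h$ is continuous at zero, we can choose $\ell_j\downarrow0$ recursively so that (18) holds and $h(\ell_j^2)\le a_j^2/j$. With $\delta=a_j^2/32$ and $T=\ell_j^2$, the quantity (17) is below $r\,h(\sigma^2)$ for all large $j$. ∎

### 6.6 Proof of Theorem 8

Every scale is admissible by Lemma 5, so (b) follows from Theorem 6(b). For (a), let $q\le p=\alpha/(1+\alpha)\le1/2$.

We first note that for some $C_2>0$ and all $0<\gamma\le1$,

$$\sum_k\log(1+v_k/\gamma)\ge r\log(\sigma^2/\gamma)-C\gamma^\alpha-C_2\log(1+R/\gamma). \tag{19}$$

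For $R\le\gamma$ this follows directly from (6). For $\gamma<R\le1$, the left side only decreases when $\gamma$ is replaced by $R$. So (6) bounds it below by $r\log(\sigma^2/\gamma)-r\log(R/\gamma)-2C$, which suffices because $\log(1+R/\gamma)\ge\log2$. For $R>1$, the right side of (19) is negative once $C_2$ is large.

Set $\Lambda_0=C_2+1$. Increasing $\Lambda$ preserves exactness, so we may take $\Lambda=\Lambda_0$. By Lemma 5(b), it suffices to rule out a sequence $\eta\to0$ with representations of defect $t>0$ and energy at most

$$r\,h(\sigma^2)=rq\log(\sigma^2/\eta)+o(1). \tag{20}$$

Suppose there is such a sequence.

**Step 1: each moment is far from $\eta$.** Write $h(v)=q\log(1+v/\eta)+\chi(v/\eta)$, where

$$\chi(x)=\log(1+x^q)-q\log(1+x)$$

is continuous and positive on $(0,\infty)$. Then (19) at $\gamma=\eta$, together with (20), gives

$$h(R)+\sum_k\chi(v_k/\eta)\le o(1).$$

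Thus $R/\eta\to0$. After passing to a subsequence, each $v_k/\eta$ tends to $0$ or to $\infty$.

**Step 2: $t/\eta\to0$.** Suppose $v_{r+1}/\eta\to\infty$. Whenever $v_{r+1}\le1$, we apply (6) at $\gamma=v_{r+1}$, which eventually exceeds $R$, and obtain

$$\sum_{k\le r}\log(v_k/\sigma^2)\ge-2C-\kappa\log2 .$$

Whenever $v_{r+1}>1$, this sum is at least $-r\log\sigma^2$. Since $h(v)\ge q\log(v/\eta)$, in either case the energy is at least $rq\log(\sigma^2/\eta)-O(1)+h(v_{r+1})$. This contradicts (20), because $h(v_{r+1})\to\infty$. Hence $x:=t/\eta\to0$.

**Step 3: the remaining defect costs more than it saves.** Define $b$ and $v_0$ as in Section 6.5. Here $b=q/(1+(\eta/\sigma^2)^q)\le1$ and $h(\sigma^2)/b=\log(\sigma^2/\eta)+o(1)$, so $v_0/\eta\to1$. With $C$ from (15), take

$$\gamma=2C\eta\,x^{1/(1+\alpha)}=o(\eta).$$

We claim that for each $k\le r$,

$$h(v_k)\ge b\log\frac{v_k+\gamma}{v_0}-o(\gamma/\eta).$$

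If $v_k/\eta\to0$, the logarithm is eventually negative. If $v_k/\eta\to\infty$, the claim follows from $h(v_k)\ge b\log(v_k/v_0)$ and $\gamma/v_k=o(\gamma/\eta)$.

Now $\gamma/\eta=O(x^p)$, $\gamma^\alpha=o(x^p)$ and $t/\gamma=x^p/(2C)$. Summing over $k\le r$ and applying (15) gives

$$\sum_{k\le r}h(v_k)\ge r\,h(\sigma^2)-\big(\tfrac12+o(1)\big)x^p .$$

The function $h$ is concave with $h(0)=0$, hence subadditive. As $\Lambda\ge1$ and $q\le p$,

$$g(R)+\sum_{k>r}h(v_k)\ge h(t)=\log(1+x^q)\ge(1-o(1))\,x^p .$$

Since $x>0$, the energy eventually exceeds $r\,h(\sigma^2)$. This contradiction proves (a). ∎
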